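# THE KORTEWEG–DE VRIES OBSTACLE PROBLEM: ALGORITHM, SENSITIVITY ANALYSIS AND RESOLUTION INTO SOLITONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A projection algorithm is used to solve the third order variational inequality that keeps a Korteweg–de Vries wave on the line above an obstacle. For an obstacle in $H^4$, a force in $H^1$ and a feasible initial value in $H^1$, there is a unique global solution of finite energy. On bounded sets of data and bounded time intervals, it depends Hölder continuously in $L^2$ on the data. When the obstacle and the force vanish, we show that every such solution resolves in $L^2$ into finitely or countably many solitons, with no radiation left over.

**Key words:** Variational inequalities, Odd order obstacle problems, Korteweg–de Vries equation, Projection method, Sensitivity analysis, Complementarity problems, Soliton resolution.

**AMS (MOS) subject classifications:** 49J40, 35Q53, 35R35, 35B40, 49K40.

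## 1. INTRODUCTION

Variational inequalities give a satisfactory theory of obstacle problems for coercive operators, see Lions and Stampacchia [16], and for monotone evolutions, see Brezis [1]. Noor [18] proposed to bring constrained problems of odd order into this theory by means of an auxiliary operator $g$. His aims were existence, an algorithm and, following Dafermos [3], sensitivity analysis. His abstract results assume strongly monotone, Lipschitz continuous operators. Subsequent work on third order obstacle problems has largely been numerical and has concerned ordinary differential equations, see for example [19].

We pursue these aims for the basic nonlinear operator of odd order, the Korteweg–de Vries (KdV) operator
$$Tu=u_t+u_{xxx}+6uu_x .$$
It is neither coercive nor monotone, and it has no comparison principle. The reaction of the obstacle is only a measure, so the standard dispersive estimates do not apply directly. We prove global existence, uniqueness, convergence of a projection algorithm and Hölder stability in $L^2$, for initial values and forces in $H^1$ and obstacles in $H^4$. We know of no earlier theorem of this kind for the KdV obstacle problem.

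Our main result concerns the constraint $u\ge0$ without external force. A decaying solution of the free KdV equation typically splits into solitons and dispersive radiation. We show that the constraint turns all of the radiation into solitons. For every nonnegative $u_0\in H^1$, the negative eigenvalues of $-\partial_x^2-u(t)$ move monotonically to limits $-k_j^2$, and
$$\frac{16}{3}\sum_j k_j^3=\int u_0^2\,dx .$$
Thus the flow drives the sharp Lieb–Thirring inequality to equality. The solution resolves in $L^2$ into the solitons with parameters $k_j$. No smallness, weighted decay or genericity is assumed.

The closest results concern the free equation. Eckhaus and Schuur [5] proved the emergence of solitons from smooth decaying data, and Eckhardt [4] treated integrable reflectionless data. Their methods rest on the explicit evolution of spectral data, which the constraint destroys. We classify the limits of the solution instead, a strategy due to Martel and Merle [17]; see also Friederich [7]. The eigenvalue formula (5.1) is a version for measures of a classical formula of soliton perturbation theory [10]. Our uniqueness proof combines the argument of Yudovich [22] with an interaction functional of the type used by Planchon and Vega [20] and by Colliander, Grillakis and Tzirakis [2], localized in frequency as in Ifrim and Tataru [9]. The exponential weight is Kato's [11], and splitting methods are classical [1,8]. The main new ingredients are Lemma 4.1, which obtains a dispersive estimate from complementarity, and Lemma 5.4, which shows that a nonnegative solution cannot lose any of its $L^2$ norm to dispersion.

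Section 2 contains the formulation and the known results that we use. The algorithm and existence are treated in Section 3, and sensitivity in Section 4. The resolution into solitons is proved in Section 5.

## 2. VARIATIONAL INEQUALITY FORMULATION

All function spaces are over $\mathbb R$, and $\|\cdot\|$ is the $L^2$ norm. For a time interval $I$, let $X(I)$ consist of the real functions in $C(I;L^2)$ that are bounded in $H^1$ on compact subintervals. Such functions are continuous in time with values in $C_0(\mathbb R)$. The data of our problem are
$$\lambda=(u_0,f,\psi)\in H^1\times H^1\times H^4,\qquad u_0\ge\psi. \tag{2.1}$$
The feasible set is $K=\{v\in L^2:v\ge\psi\}$, with projection $P_Kv=\max(v,\psi)$.

**Definition 2.1:** A *solution* is a function $u\in X([0,\infty))$ such that $u(0)=u_0$, $u\ge\psi$, the distribution $Tu-f$ is a Radon measure on $(0,\infty)\times\mathbb R$, and
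$$\langle Tu-f,\,v-u\rangle\ge0 \tag{2.2}$$
for all continuous $v\ge\psi$ with $v-u$ compactly supported in $(0,\infty)\times\mathbb R$.

Taking $v=u+\eta$ and $v=u-\eta(u-\psi)$ with cutoffs $0\le\eta\le1$, we see that (2.2) is equivalent to the complementarity conditions
$$u\ge\psi,\qquad \mu:=Tu-f\ge0,\qquad (u-\psi)\mu=0. \tag{2.3}$$

We use the following known facts.

**(A)** (Kenig, Ponce and Vega [13].) For $q\in H^1$, the equation $Tu=0$ has a solution $u(t)=S(t)q$ in $C(\mathbb R;H^1)$ with $u(0)=q$ and $u_x\in L^4_{\rm loc}(\mathbb R;L^\infty)$. It depends continuously on $q$ in $H^1$, locally uniformly in time, and $S(t)$ preserves $H^\infty$.

**(B)** For real $q\in H^1$, the operator $H_q=-\partial_x^2-q$ has essential spectrum $[0,\infty)$ and simple negative eigenvalues $-\kappa_1(q)^2<-\kappa_2(q)^2<\cdots$. We take $\kappa_j>0$, and put $\kappa_j=0$ if there are fewer than $j$ eigenvalues. By the min-max principle,
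$$|\kappa_j(q)^2-\kappa_j(\tilde q)^2|\le\|q-\tilde q\|_\infty .$$
A normalized eigenfunction and its derivative are $O(e^{-\beta|x|})$ for $0<\beta<\kappa_j$. This is uniform when $q$ stays in a compact subset of $C_0$ and $\kappa_j-\beta$ stays away from zero. If $q\ge0$ and $q\ne0$, then $\kappa_1>0$ and the first eigenfunction has no zeros.

**(C)** ([15,21,23]; see also the survey [6].) For $0\le q\in H^1$,
$$\frac{16}{3}\sum_j\kappa_j(q)^3\le\|q\|^2,\qquad \int q\le4\sum_j\kappa_j(q). \tag{2.4}$$
The second inequality extends from compactly supported $q$ by monotonicity. The soliton profile
$$Q_\kappa(x)=2\kappa^2\operatorname{sech}^2(\kappa x),\qquad \|Q_\kappa\|^2=\tfrac{16}{3}\kappa^3,$$
has the single eigenvalue $-\kappa^2$. If $\|q\|^2=\frac{16}{3}\kappa_1(q)^3$, then $q$ is a translate of $Q_{\kappa_1(q)}$ [12,15].

Below, $\iint$ denotes integration over $\mathbb R$ and the time interval under consideration.

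**Lemma 2.1:** *Let $v_1,v_2\in X([0,L])$ satisfy $(\partial_t+\partial_x^3)v_i=\mu_i+G_i$, with Radon measures $\mu_i\ge0$ and $G_i\in L^\infty(0,L;L^2)$. Put $w=v_1-v_2$, $\nu=\mu_1-\mu_2$ and $G=G_1-G_2$. For $\eta\in C_c^\infty(\mathbb R)$,*
$$\Big[\int\eta w^2\Big]_s^t=\iint\big(\eta'''w^2-3\eta'w_x^2+2\eta wG\big)+2\iint\eta w\,d\nu. \tag{2.5}$$
*If $w\nu\le0$, this also holds for smooth bounded $\eta\ge0$ with bounded derivatives.*

**Proof:** For $\theta\in C_c^\infty(\mathbb R)$, the equation and continuity in time show that $\mu_i$ charges no line $t=\text{const}$, and that
$$\Big[\int v_i\theta\Big]_s^t=\iint\big(G_i\theta-(v_i)_x\theta''\big)+\iint\theta\,d\mu_i. \tag{2.6}$$
Using translates of a fixed bump, we find that the masses $\mu_i((0,L)\times[j,j+1])$, $j\in\mathbb Z$, are square summable. Hence (2.6) extends to rapidly decreasing $\theta\in H^2$.

In particular, let $\Phi$ be a Schwartz function. Then $t\mapsto(\Phi*v_i)(t,x)$ is continuous and of bounded variation, and its variation belongs to $L^2\cap L^\infty$ as a function of $x$. The chain rule and Fubini's theorem give (2.5) for the spatial mollifications of $w$. These converge to $w$ uniformly and in $L^2(0,L;H^1)$, which proves (2.5). The last assertion follows by cutting off $\eta$ and using monotone convergence in the measure term. ∎

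**Remark 2.1:** The same bound on the variation justifies differentiating in time the functionals in Lemmas 4.1 and 5.4. Each is at least quadratic in convolutions of the solution with Schwartz functions.

## 3. EXISTENCE THEORY

We alternate the free flow with the projection onto $K$.

**Algorithm 3.1:** Fix $0<\tau\le1$.

- (i) Start from $u^0=u_0$.
- (ii) Compute $u^{n+1}=P_K[S(\tau)u^n+\tau f]$.
- (iii) Put $u^\tau(t)=S(t-n\tau)u^n$ for $n\tau\le t<(n+1)\tau$.

**Theorem 3.1:** *For all data (2.1), problem (2.2) has a unique solution $u$, and $u^\tau\to u$ locally uniformly on $[0,\infty)\times\mathbb R$ as $\tau\to0$. For $0\le s,t\le L$,*
$$\|u(t)\|_{H^1}\le C,\qquad\|u(t)-u(s)\|\le C|t-s|^{1/3}, \tag{3.1}$$
*where $C$ depends only on $L$ and a bound for the norms of the data. If $f=\psi=0$, then $C$ is independent of $L$ and $\|u(t)\|=\|u_0\|$.*

**Proof:**

**Uniqueness:** This is the case $d=0$ of Lemma 4.2, whose proof does not use the present section.

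**Existence:** Put $v=u^\tau-\psi$ and $h=-\psi_{xxx}-6\psi\psi_x\in H^1$. Between the nodes $n\tau$,
$$v_t+v_{xxx}+(3v^2+6\psi v)_x=h.$$
At a node, $v$ is replaced by $(v+\tau f)_+$. Since $\frac d{dt}\|v\|^2=\int(2hv-6\psi_xv^2)$ between nodes, $\|v\|$ is bounded on $[0,L]$, uniformly in $\tau$.

Next consider
$$E_0(v)=\int\big(\tfrac12v_x^2-v^3-3\psi v^2\big),\qquad E(v)=E_0(v)+3\|\psi\|_\infty\|v\|^2.$$
The $L^2$ bound gives $E(v)\ge\frac14\|v_x\|^2-C$. Between nodes,
$$\frac d{dt}E_0(v)=\int\big(v_xh_x-(3v^2+6\psi v)h\big),$$
first for smooth solutions and then in general by (A). Thus $\frac d{dt}E\le C(1+\|v_x\|)$. Adding $\tau f$ raises $E$ by at most $C\tau(1+\|v_x\|)$. Taking the positive part does not raise $E$, since its density is nonnegative where $v<0$. Gronwall's lemma now bounds $v$ in $H^1$. If $f=\psi=0$, both $\|v\|$ and $E(v)$ are nonincreasing, so the bound is global.

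Let $s$ be a node, and let $q\ge0$ be a mollification of $v(s)$ at scale $r\le1$. Then $\|q-v(s)\|\le Cr$ and $\|q\|_{H^2}\le C/r$. Between nodes $v_t$ is bounded in $H^{-2}$, so $\frac d{dt}\|v-q\|^2\le C/r$. At a node, $\|v-q\|^2$ rises by at most $C\tau$, because $q\ge0$. Therefore
$$\|v(t)-v(s)\|^2\le C\big(r^2+(t-s)/r\big),\qquad t\ge s.$$
Optimizing in $r$, we obtain $\|v(t)-v(s)\|\le C(|t-s|+\tau)^{1/3}$ for all $s,t\in[0,L]$.

By this estimate, the $H^1$ bound and the Arzelà–Ascoli argument, every sequence $\tau\to0$ has a subsequence along which $u^\tau$ converges locally uniformly. The limit $u$ satisfies (3.1), $u(0)=u_0$ and $u\ge\psi$. Moreover,
$$Tu^\tau=\sum_{n\ge1}(\tau f+d_n)\,\delta_{t=n\tau},$$
where $d_n\ge0$ vanishes wherever $u^n>\psi$. Hence $Tu-f\ge0$. On a compact subset of $\{u>\psi\}$, all $d_n$ vanish for small $\tau$. This proves (2.3).

Uniqueness gives convergence of the whole family. For $f=\psi=0$, conservation of $\|u\|$ follows from (2.5) with $w=u$ and $\eta=1$. ∎

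## 4. SENSITIVITY ANALYSIS

The $L^2$ estimate for a difference of solutions calls for a bound on $u_x$ in $L^1_tL^\infty_x$. We show that every solution satisfies such a bound up to a logarithm of the frequency. In this section, constants depend only on $L$ and on a common bound for the norms of the data and the $L^\infty(0,L;H^1)$ norms of the solutions.

**Lemma 4.1:** *For every integer $n\ge1$, a solution can be written as $u=u^\flat+u^\sharp$, with both terms in $L^\infty(0,L;H^1)$ and*
$$\|u^\flat_x\|_{L^6(0,L;L^\infty)}\le Cn,\qquad\|u^\sharp\|_\infty\le C2^{-n/2}.$$

**Proof:** The function $v=u-\psi\ge0$ satisfies
$$v_t+v_{xxx}+bv_x=\mu+F,\qquad v\mu=0,$$
where $b=6u$ and $F=f-\psi_{xxx}-6u\psi_x$ are bounded in $H^1$. Take a Littlewood–Paley decomposition
$$v=v_{\rm low}+2\operatorname{Re}\sum_{k\ge1}z_k,\qquad\widehat{z_k}(\xi)=\alpha(2^{-k}\xi)\hat v(\xi),$$
with $\alpha$ smooth and supported in $[\frac12,2]$. Define
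$$\Lambda_n(t)=1+\sum_{k=1}^n2^k\|z_k(t)\|_\infty,\qquad Y_n=\|\Lambda_n\|_{L^6(0,L)},\qquad u^\sharp=2\operatorname{Re}\sum_{k>n}z_k.$$
Bernstein's inequality gives $\|u^\sharp\|_\infty\le C2^{-n/2}$, $\|u^\flat_x\|_\infty\le C\Lambda_n$ and $Y_n\le C2^{n/2}$. It remains to prove $Y_n\le Cn$.

*Step 1: The reaction measure.* Let a superscript $h$ denote translation by $h$ in $x$, and put $w=v^h-v$. Complementarity gives
$$w(\mu^h-\mu)=-v^h\mu-v\mu^h\le0.$$
Apply (2.5) with $\eta=1$ and $G=-bw_x-(b^h-b)v_x^h+F^h-F$. The norms $\|w\|$, $\|b^h-b\|$ and $\|F^h-F\|$ are at most $C|h|$. After integrating the first term by parts, we get
$$\Big|\int wG\Big|\le C\big(|h|\,\|w\|_\infty+h^2\big).$$
Also $\|w\|_\infty\le C(|h|\Lambda_{2n}+2^{-n})$. Consequently,
$$\iint v(t,x+h)\,d\mu\le C(h^2+4^{-n})Y_{2n}. \tag{4.1}$$

*Step 2: A localized balance law.* Fix $k\le n$ and put $N=2^k$. For $s\ge0$, let
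$$z=\Phi_s*v,\qquad\widehat{\Phi_s}(\xi)=\alpha(\xi/N)e^{-s\xi}.$$
Then $z$ is holomorphic in $x+is$ and equals $z_k$ at $s=0$. With $\varepsilon=e^{-Ns/4}$ and $\Gamma(x)=N(1+N|x|)^{-10}$, we have
$$|\Phi_s|\le C\varepsilon\Gamma,\qquad\|z\|+\|\Phi_s*F\|\le C\varepsilon N^{-1},\qquad\|z\|_\infty\le C\varepsilon N^{-1}\Lambda_n. \tag{4.2}$$
The $s$-derivatives satisfy the same bounds with an extra factor $N$.

The equation for $z$ is $z_t+z_{xxx}+bz_x=\Phi_s*(\mu+F)+c$, where
$$c(x)=\int\Phi_s(x-y)\big(b(x)-b(y)\big)v_y(y)\,dy,\qquad\|c\|_{L^1}\le C\varepsilon N^{-1}.$$
Thus $\rho=|z|^2$ and $p=|z_x|^2$ satisfy
$$\rho_t+(\rho_{xx}-3p+b\rho)_x=\sigma:=b_x\rho+2\operatorname{Re}\big[\bar z\,(\Phi_s*(\mu+F)+c)\big]. \tag{4.3}$$
By (4.2), the terms of $\sigma$ not containing $\mu$ have $L^1_x$ norm at most $C\varepsilon N^{-2}\Lambda_n$. Since $v\ge0$, the term containing $\mu$ has total mass at most $C\varepsilon\iint(\Gamma*\Gamma*v)\,d\mu$, which we bound by (4.1). The same reasoning applies to $\sigma_s$. Hence
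$$\iint|\sigma|+N^{-1}\iint|\sigma_s|\le C\varepsilon N^{-2}Y_{2n}. \tag{4.4}$$

*Step 3: The interaction functional.* Put
$$I(t,s)=\int_{x<y}\rho(t,x,s)\,\rho_s(t,y,s)\,dx\,dy,$$
so that $|I|\le C\varepsilon N^{-3}$. Differentiate in $t$ using (4.3). The fluxes $\rho_{xx}$ and $b\rho$ contribute zero, and the remaining flux contributes $3\int(p\rho_s-\rho p_s)\,dx$.

Holomorphy gives $4p=\rho_{xx}+\rho_{ss}$ and $4\rho p=\rho_x^2+\rho_s^2$. Therefore
$$p\rho_s-\rho p_s=2p\rho_s-(\rho p)_s=\tfrac12(\rho_{xx}\rho_s-\rho_x\rho_{xs}),$$
and the flux contribution equals $-\frac32\partial_s\int\rho_x^2\,dx$. Integrating in time and estimating the sources by (4.2) and (4.4), we find
$$\Big|\partial_s\iint\rho_x^2\Big|\le C\varepsilon N^{-3}Y_{2n}.$$
Integration over $0<s<\infty$ gives
$$\int_0^LD_k\,dt\le CY_{2n},\qquad\text{where }D_k=2^{4k}\big\|\partial_x|z_k|^2\big\|^2. \tag{4.5}$$

*Step 4: Summation.* Put $a_k=2^k\|z_k\|$, so that $\sum a_k^2\le C$. The inequality $\|\rho\|_\infty^3\le C\|\rho\|_{L^1}\|\rho_x\|^2$ gives $2^k\|z_k\|_\infty\le Ca_k^{1/3}D_k^{1/6}$. By Hölder's inequality,
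$$\Lambda_n^6\le C\Big(1+n^4\sum_{k\le n}D_k\Big).$$
Thus (4.5) yields $Y_n^6\le Cn^5Y_{2n}$. The numbers $y_n=Y_n/n$ therefore satisfy $y_n^6\le C_1y_{2n}$, with $C_1\ge1$. Iterating $l$ times and using $Y_n\le C2^{n/2}$, we obtain
$$y_n\le C_1^{1/5}\big(C2^{2^ln/2}\big)^{6^{-l}}.$$
Letting $l\to\infty$ gives $y_n\le C_1^{1/5}$. ∎

Now let $u,\tilde u$ be solutions with data $\lambda,\tilde\lambda$. Put
$$\Psi=\psi-\tilde\psi,\qquad d=\|u_0-\tilde u_0\|+\|f-\tilde f\|+\|\Psi\|_{H^3}.$$

**Lemma 4.2:** *There are constants $C$ and $\gamma>0$ such that $\|u(t)-\tilde u(t)\|\le Cd^\gamma$ on $[0,L]$.*

**Proof:** Put $w=u-\tilde u-\Psi$ and $a=3(u+\tilde u)$. Then
$$w_t+w_{xxx}+(aw)_x=\mu-\tilde\mu+f-\tilde f+r,\qquad r=-\Psi_{xxx}-(a\Psi)_x. \tag{4.6}$$
Here $\|r\|\le Cd$, and $w(\mu-\tilde\mu)\le0$ by (2.3). Split $a=a^\flat+a^\sharp$ by Lemma 4.1. Since
$$\Big|\int a^\sharp_xw^2\Big|=2\Big|\int a^\sharp ww_x\Big|\le C2^{-n/2}\|w\|,$$
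Lemma 2.1 gives, in integrated form,
$$\frac d{dt}\|w\|^2\le\|a^\flat_x\|_\infty\|w\|^2+C(2^{-n/2}+d)\|w\|.$$
On an interval $[t_0,t_0+\ell]$, the integral of $\|a^\flat_x\|_\infty$ is at most $C\ell^{5/6}n$. For a small $\ell$ independent of $n$, Gronwall's lemma therefore gives
$$\|w(t)\|\le C2^{n/4}\big(\|w(t_0)\|+d+2^{-n/2}\big).$$
Optimizing in $n$ yields $\|w(t)\|\le C(\|w(t_0)\|+d)^{1/2}$. Finitely many such intervals cover $[0,L]$. ∎

For perturbations that decay to the right, the dependence is Lipschitz in a weighted norm. Here multiplication by $g(x)=e^x$ plays the part of the auxiliary operator of [18]. Put
$$\|w\|_g^2=\int gw^2,\qquad d_g=\|u_0-\tilde u_0\|_g+\|f-\tilde f\|_g+\sum_{i=0}^3\|\partial_x^i\Psi\|_g.$$

**Theorem 4.1:** *For every $L$ and every bounded set of data (2.1), there are $C$ and $\gamma>0$ such that any two corresponding solutions satisfy*
$$\|u(t)-\tilde u(t)\|\le Cd^\gamma,\qquad\|u(t)-\tilde u(t)\|_g\le Cd_g,\qquad0\le t\le L.$$

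**Proof:** The first estimate follows from Lemma 4.2 and (3.1).

For the second, suppose $d_g<\infty$. Define $w,a,r$ as in (4.6), using $u^\tau$ and $\tilde u^\tau$. Then $\|r\|_g\le Cd_g$, and between nodes
$$\frac d{dt}\int\eta w^2=\int\big(\eta'''w^2-3\eta'w_x^2+2\eta'aw^2+2\eta aww_x+2\eta wr\big).$$
First take $\eta=e^x/(1+e^{x-A})$ and integrate the fourth term by parts. Since $a_x\in L^1_tL^\infty_x$ by (A), Gronwall's lemma bounds $\sup_t\int\eta w^2+\iint\eta'w_x^2$ on each step, independently of $A$.

We may therefore pass to $\eta=g$. Now the second term absorbs the fourth, and
$$\frac d{dt}\|w\|_g^2\le C\big(\|w\|_g^2+d_g^2\big)$$
with $C$ independent of $\tau$. At a node, $\|w\|_g$ rises by at most $\tau d_g$, since taking the positive part is a pointwise contraction. Gronwall's lemma and Fatou's lemma complete the proof. ∎

**Remark 4.1:** By interpolation, the dependence is Hölder continuous in $H^s$ for $0\le s<1$, and in $L^\infty$. We do not claim continuity in the $H^1$ norm.

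## 5. THE COMPLEMENTARITY PROBLEM FOR LARGE TIME

From now on $f=\psi=0$, so the problem reads
$$u\ge0,\qquad\mu=Tu\ge0,\qquad u\mu=0.$$
We fix $0\le u_0\in H^1$ with $u_0\ne0$, and put $B=\sup_t\|u(t)\|_{H^1}<\infty$. We shall show that every local limit of $u$ is a soliton or zero, and then that these limits account for the whole $L^2$ norm.

**Lemma 5.1:** *For any solution, each $\kappa_j(u(t))$ is nondecreasing. On an interval where it is positive, with normalized eigenfunction $\varphi(t)$,*
$$\big[\kappa_j(u)^2\big]_{t_1}^{t_2}=\iint\varphi^2\,d\mu. \tag{5.1}$$

**Proof:** Write $\kappa=\kappa_j(u)$. The eigenvalue is simple, so $\varphi$ can be chosen continuous in time with values in $H^2$. For $s<s'$ and $\theta=\varphi(s)\varphi(s')$, the eigenvalue equations and (2.6) give
$$\big[\kappa^2\big]_s^{s'}\int\theta=\int\big(u(s')-u(s)\big)\theta=\iint(3u^2\theta_x-u_x\theta_{xx})+\iint\theta\,d\mu.$$
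The function $y=\varphi^2$ satisfies
$$y_{xxx}=4(\kappa^2-u)y_x-2u_xy,\qquad uy_x=(\kappa^2\varphi^2-\varphi_x^2)_x. \tag{5.2}$$
Hence $\int(3u^2y_x-u_xy_{xx})=0$ at each time. The first double integral above is therefore $o(s'-s)$, uniformly on compact time intervals. Summing over finer and finer partitions proves (5.1). Monotonicity follows, since $\kappa_j(u(t))$ is continuous. ∎

By (2.4), the limits
$$k_j=\lim_{t\to\infty}\kappa_j(u(t))$$
satisfy $\frac{16}3\sum k_j^3\le\|u_0\|^2$. In particular, the set $\Sigma=\{0,k_1,k_2,\dots\}$ can accumulate only at $0$.

We record a localization property. Let $q\ge0$ with $\|q\|_{H^1}\le B$, and let $\varphi$ be a normalized eigenfunction of $H_q$ for $-\kappa^2$. The identity $\|\varphi_x\|^2+\kappa^2=\int q\varphi^2$ gives
$$\|\varphi_x\|^2\le B,\qquad\|\varphi\|_\infty\ge\kappa^2/B. \tag{5.3}$$
Call a maximum point $\xi$ of $|\varphi|$ a *center*. Cutting off $\varphi$ at scale $A\ge1$ around $\xi$ and normalizing, we obtain $\zeta\in H^2$ with
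$$\|\zeta\|=1,\qquad\operatorname{supp}\zeta\subset[\xi-A,\xi+A],\qquad\|(H_q+\kappa^2)\zeta\|\le C(B,\kappa)/A. \tag{5.4}$$

**Lemma 5.2:** *Let $U(t)=S(t)U(0)$ be nonnegative, with $\|U(t)\|_{H^1}\le B$ for all $t\in\mathbb R$. If $-\kappa^2<0$ is an eigenvalue of $H_{U(t)}$ with center $\xi(t)$, then $\xi(t)/t\to4\kappa^2$ as $t\to\pm\infty$.*

**Proof:** The eigenvalue is constant by Lemma 5.1. For smooth solutions, the normalized eigenfunction obeys the Lax equation [14]
$$\varphi_t=-(4\kappa^2+2U)\varphi_x+U_x\varphi.$$
Together with (5.2), this gives for $y=\varphi^2$
$$y_t=(2y_{xx}+6Uy-12\kappa^2y)_x.$$
By (A), the last equation holds in distributions for $H^1$ solutions. For $0<|\beta|<\kappa$, put $F=e^{\beta(x-4\kappa^2t)}\varphi$. The decay in (B) permits integration against the exponential, and we obtain
$$\frac d{dt}\|F\|^2=2\beta\int\big(8(\kappa^2-\beta^2)-6U\big)F^2. \tag{5.5}$$

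We claim that
$$\|F\|_\infty^2\le C(\kappa-|\beta|)\|F\|^2, \tag{5.6}$$
with $C=C(B,\kappa)$. Put $N=\varphi_x^2+\kappa^2\varphi^2$, so that $N_x=2\varphi\varphi_x(2\kappa^2-U)$. Since $U\ge0$, we have $|2\kappa^2-U|\le2\kappa^2+U^2/(4\kappa^2)$. Hence $|N_x|\le(2\kappa+U^2/(4\kappa^3))N$, and so
$$N(x')\ge cN(x)e^{-2\kappa|x-x'|}.$$
It follows that $\sup_xe^{2\beta x}N\le C(\kappa-|\beta|)\int e^{2\beta x}N$. Integration by parts gives $\int e^{2\beta x}N=\int e^{2\beta x}(2\beta^2+U)\varphi^2$. This proves (5.6).

Since $\int UF^2\le B\|F\|_\infty\|F\|$, (5.5) and (5.6) imply
$$\|F(t)\|^2\le e^{2|\beta|\epsilon|t|}\|F(0)\|^2,\qquad\epsilon=C(\kappa-|\beta|)^{1/2}.$$
Evaluate $F$ at $\xi(t)$, and use (5.3) and (5.6) for both signs of $\beta$. We obtain $|\xi(t)-4\kappa^2t|\le\epsilon|t|+C_\beta$. Finally let $|\beta|\to\kappa$. ∎

By (3.1), for any $t_n\to\infty$ and $x_n\in\mathbb R$, a subsequence of $u(t_n+\cdot,x_n+\cdot)$ converges locally uniformly on $\mathbb R^2$. The limit $U$ satisfies (3.1) and the complementarity conditions for all real times.

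**Lemma 5.3:** *If such a limit $U$ is not zero, then $U(0)$ is a translate of $Q_\kappa$ for some $\kappa>0$, and $x_n/t_n\to4\kappa^2$ along the subsequence.*

**Proof:** *Step 1: The limit is a free solution.* Let $-\kappa^2<0$ be an eigenvalue of $H_{U(t)}$. The functions (5.4), translated by $x_n$, show that the distance from $-\kappa^2$ to the spectrum of $H_{u(t_n+t)}$ tends to zero. Hence $\kappa\in\Sigma$.

The continuous function $\kappa_1(U(t))$ thus takes values in a countable set, so it is a positive constant. The first eigenfunction has no zeros, and (5.1) gives $TU=0$. For $V(t)=S(t)U(0)$, Lemma 2.1 yields
$$\frac d{dt}\|U-V\|^2=-6\int V_x(U-V)^2.$$
Therefore $U=V$ by (A), and Lemma 5.2 applies to $U$.

*Step 2: There is only one eigenvalue.* Fix $\kappa\in\Sigma\setminus\{0\}$. Choose $\gamma>0$ with $2\gamma\le|\kappa^2-k^2|$ for all other $k\in\Sigma$. Fix $A$ so large that the last bound in (5.4) is below $\gamma/2$. Call $(t,x)$ *marked* if some $\zeta\in H^2$, supported in $[x-A,x+A]$, satisfies
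$$\|\zeta\|=1,\qquad\|(H_{u(t)}+\kappa^2)\zeta\|<\gamma.$$
Marked points have three properties.

- (i) If the limit along $(t_n,x_n)$ has the eigenvalue $-\kappa^2$ with center $\xi(t)$, then for each fixed $t$ the point $(t_n+t,x_n+\xi(t))$ is marked for large $n$. This follows from (5.4).
- (ii) A limit along marked points has the eigenvalue $-\kappa^2$. Indeed, its spectrum comes within $\gamma$ of $-\kappa^2$, and Step 1 applies.
- (iii) The marked points in a bounded time interval form a bounded set. Indeed, $\|(-\partial_x^2+\kappa^2)\zeta\|\ge2\gamma$, so $u(t)>\gamma$ somewhere within distance $A$ of a marked point.

Let $\epsilon>0$. We claim that there is an integer $n$ such that every marked $(t,x)$ with $t\ge n$ has a marked predecessor $(t-\ell,x')$ satisfying
$$1\le\ell\le n,\qquad|x-x'-4\kappa^2\ell|\le\epsilon\ell.$$
Otherwise, choose a counterexample for each $n$ and pass to a limit. By (ii), it has the eigenvalue $-\kappa^2$. By Lemma 5.2, there is $\ell\ge1$ with $|\xi(-\ell)+4\kappa^2\ell|\le\epsilon\ell$. Then (i) supplies a predecessor for large $n$, a contradiction.

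Follow predecessors back to a time below $n$ and use (iii). This gives
$$|x-4\kappa^2t|\le\epsilon t+C_\epsilon$$
for all marked points. By (i), every eigenvalue $-\kappa^2$ of our original limit $U$ therefore satisfies $x_n/t_n\to4\kappa^2$. Thus $U$ has exactly one negative eigenvalue.

*Step 3: The limit is a soliton.* Let $\xi(t)$ be a center for this eigenvalue. Then $U(t,x)\to0$ as $|x-\xi(t)|\to\infty$, uniformly in $t$. For otherwise, there would be intervals of length one, arbitrarily far from the center, on which $\int U\ge\delta>0$. Take a function equal to $1$ on such an interval and falling linearly to zero over a length $4/\delta$ on each side. The quadratic form of $H_{U(t)}$ is negative on it. It is also negative on the function (5.4), whose support is disjoint. This would give two eigenvalues.

By (2.4), $\int U(t)\le4\kappa$. Consequently,
$$\sup_t\int_{|x-\xi(t)|>D}U^2\longrightarrow0\qquad\text{as }D\to\infty. \tag{5.7}$$
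Choose a smooth $\theta$ with $\theta'$ compactly supported, $0\le\theta'\le1$, and $\theta'=1$ on $[-1,1]$. Testing $TU=0$ with $W\theta((x-4\kappa^2t)/W)$ gives
$$3\int_0^L\!\!\int U^2\,\theta'\Big(\frac{x-4\kappa^2t}{W}\Big)\le16\kappa^3L+CW+CLW^{-2}.$$
Take $W=\epsilon L$, divide by $L$, and let $L\to\infty$ and then $\epsilon\to0$. By Lemma 5.2, (5.7) and conservation of $\|U\|$, we obtain $\|U(0)\|^2\le\frac{16}3\kappa^3$. The equality case in (C) finishes the proof. ∎

The next lemma excludes a remainder with small amplitude but positive $L^2$ norm.

**Lemma 5.4:** *We have*
$$\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \frac1L\int_L^{2L}\!\!\int_{\{u\le\delta\}}u^2\,dx\,dt=0.$$

**Proof:** For $R=1,2,4,\dots$, put
$$m_R(t,x)=R\int e^{-|x-y|/R}u(t,y)\,dy,\qquad\chi(m)=(1+m)^{-4},\qquad\omega(m)=\min(m^{1/2},m^{-1/2}).$$

*Step 1: A cubic estimate.* We show that on every time interval
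$$R^2\iint\chi(m_R)u^3\le C\iint\omega(m_R)u^2+CR^3\|u_0\|^2, \tag{5.8}$$
with an absolute constant $C$. The symmetry $u\mapsto R^2u(R^3t,Rx)$ reduces this to $R=1$.

Let $v$, $q$ and $\nu$ be the spatial convolutions of $u$, $u^2$ and $\mu$ with a nonnegative mollifier. Then $v\ge0$ and $v^2\le q$. Let $m$, $p$ and $M$ be the convolutions of $v$, $q$ and $\nu$ with $e^{-|x|}$. We have
$$m_t+m_{xxx}=G:=M-3p_x,\qquad m_{xx}=m-2v,\qquad p_{xx}=p-2q,$$
$$|m_x|\le m,\qquad|p_x|\le p,\qquad|M_x|\le M,\qquad m^2\le2p.$$
Define $\Omega$ by $\Omega(0)=0$ and $\Omega'(m)=7m^2\chi(m)$, and consider
$$J=\int\big(\chi(m)m_x^3+\Omega(m)\big)\,dx.$$
It satisfies $|J|\le C\|m\|^2\le C\|u_0\|^2$. Integration by parts gives
$$\begin{aligned}\frac{dJ}{dt}={}&\int\Big(-3\chi m_{xx}^3-9\chi'm_x^2m_{xx}^2+\tfrac25\chi'''m_x^6-\tfrac12\Omega'''m_x^3\Big)\\&+\int\Big((\chi'm_x^3+\Omega')G+3\chi m_x^2G_x\Big).\end{aligned}$$

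In the first line, $-m_{xx}^3=(2v-m)^3\ge v^3-2m^3$. The second term is nonnegative, and the last two are $O(m^3\chi)$. In the second line, the contribution of $M$ is nonnegative, because $|\chi'm_x^3|+3\chi m_x^2\le7m^2\chi$. The contribution of $p$ is $O(m^2\chi\,(p+q))$.

Using $m^2\le2p$ and $\max(m,m^2)\chi\le\omega$, we obtain
$$\frac{dJ}{dt}\ge3\int\chi(m)v^3-C\int\omega(m)(p+q).$$
Since $|m_x|\le m$, we have $\omega(m(x))\le e^{|x-y|/2}\omega(m(y))$. Hence $\int\omega(m)p\le4\int\omega(m)q$. Integrating in time and removing the mollifier proves (5.8).

Now $m_{2R}\ge2m_R$, so $\sum_R\omega(m_R)\le C$ pointwise. Summing (5.8) gives
$$\sum_{R\le L^{1/3}}R^2\int_L^{2L}\!\!\int\chi(m_R)u^3\le CL\|u_0\|^2. \tag{5.9}$$

*Step 2: Large averages require eigenvalues.* At every time,
$$\big|\{x:m_R>18\}\big|\le20R^3\sum_{Rk_j>1}k_j^2. \tag{5.10}$$
By scaling, we again take $R=1$. Put $a_i=\int_i^{i+1}u$. Consider the function equal to $1$ on $[i,i+1]$ and falling linearly to zero at $i-1$ and $i+2$. If $a_i>4$, its Rayleigh quotient for $H_{u(t)}$ is at most
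$$\tfrac35(2-a_i)\le-\tfrac3{10}a_i<-1.$$
For $i$ in one residue class modulo $3$, these functions do not overlap. The min-max principle and $\kappa_j(u(t))\le k_j$ therefore give
$$\sum_{a_i>4}a_i\le10\sum_{k_j>1}k_j^2.$$
The intervals with $a_i\le4$ contribute less than $17$ to $m_1$. The others contribute a function with integral $2\sum_{a_i>4}a_i$. Chebyshev's inequality proves (5.10).

*Step 3: Conclusion.* Fix $\Lambda>0$ and a power of two $R_0$, and put $\delta=\Lambda R_0^{-2}$. The set $\{0<u\le\delta\}$ is the union of the sets
$$E_R=\{\tfrac14\Lambda R^{-2}<u\le\Lambda R^{-2}\},\qquad R\ge R_0.$$
We split the average in the lemma into three parts.

First, let $R\le L^{1/3}$ and $m_R\le18$. On this part of $E_R$ we have $u^2\le C\Lambda^{-1}R^2\chi(m_R)u^3$. By (5.9), the total contribution is at most $C\|u_0\|^2/\Lambda$.

Second, by (5.10), the sets $E_R\cap\{m_R>18\}$ contribute at most
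$$20\Lambda^2\sum_{R\ge R_0}R^{-1}\sum_{Rk_j>1}k_j^2\le40\Lambda^2\sum_jk_j^2\min(k_j,R_0^{-1}).$$
This tends to zero as $R_0\to\infty$, since $\sum k_j^3<\infty$.

Third, if $R>L^{1/3}$, then $u\le\Lambda L^{-2/3}$ on $E_R$. With $D=L^{7/6}$, the part of these sets in $|x|\le D$ contributes at most $2\Lambda^2L^{-1/6}$. For the rest, (2.5) with a cutoff at scale $D$ gives, for $t\le2L$,
$$\int_{|x|>D}u(t)^2\le\int_{|x|>D/2}u_0^2+C(B)\,L/D\longrightarrow0.$$

Let $L\to\infty$, then $R_0\to\infty$, and then $\Lambda\to\infty$. ∎

We can now prove the main result.

**Theorem 5.1:** *Let $f=\psi=0$ and $0\le u_0\in H^1$. The numbers $\kappa_j(u(t))$ are nondecreasing, and their limits $k_j$ satisfy*
$$\frac{16}3\sum_jk_j^3=\|u_0\|^2. \tag{5.11}$$
*For the indices with $k_j>0$, there are positions $x_j(t)$ such that, as $t\to\infty$,*
$$x_j(t)/t\to4k_j^2,\qquad|x_i(t)-x_j(t)|\to\infty\quad(i\ne j).$$
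*For every $J$, the remainder $r^J(t)=u(t)-\sum_{j\le J}Q_{k_j}(\cdot-x_j(t))$, with $Q_0=0$, satisfies*
$$\lim_{t\to\infty}\|r^J(t)\|^2=\frac{16}3\sum_{j>J}k_j^3,\qquad\lim_{t\to\infty}\|r^J(t)\|_\infty=2k_{J+1}^2. \tag{5.12}$$
*In particular, both limits tend to zero as $J\to\infty$.*

**Proof:** The case $u_0=0$ is trivial. Otherwise, let $t_n\to\infty$ and put $r_n^0=u(t_n)$. Given $r_n^{j-1}$, pass to a subsequence along which $\|r_n^{j-1}\|_\infty$ converges, and write the limit as $2l_j^2$ with $l_j\ge0$. Let $x_n^j$ be the leftmost maximum point of $|r_n^{j-1}|$, or $0$ if this function vanishes. Put
$$r_n^j=r_n^{j-1}-Q_{l_j}(\cdot-x_n^j).$$

We claim that if $l_j>0$, then $|x_n^j-x_n^i|\to\infty$ for $i<j$, and $u(t_n,x_n^j+\cdot)\to Q_{l_j}$ locally uniformly. By induction, $r_n^{j-1}$ tends to zero within bounded distance of each earlier point. This gives the separation. Every limit of $u(t_n,x_n^j+\cdot)$ then attains its maximum $2l_j^2$ at the origin. By Lemma 5.3 it equals $Q_{l_j}$, and $x_n^j/t_n\to4l_j^2$.

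Along a diagonal subsequence, it follows that $l_1\ge l_2\ge\cdots$ and
$$\|r_n^J\|^2\longrightarrow\|u_0\|^2-\frac{16}3\sum_{j\le J}l_j^3. \tag{5.13}$$
In particular, $l_j\to0$.

The wells $Q_{l_i}(\cdot-x_n^i)$ move apart, and each nonzero well has one eigenvalue. A partition of unity and the min-max principle show that $\kappa_j(u(t_n)-r_n^J)\to l_j$ for $j\le J$. By (B),
$$|k_j^2-l_j^2|\le\lim_n\|r_n^J\|_\infty=2l_{J+1}^2.$$
Letting $J\to\infty$ gives $l_j=k_j$, whatever the sequence $t_n$.

Now define $x_j(t)$ for all $t$ by the same rule, with $k_j$ in place of $l_j$. Every sequence of times tending to infinity has a subsequence as above. Hence the assertions about positions, the second limit in (5.12), and (5.13) all hold as $t\to\infty$.

It remains to prove (5.11). Given $\epsilon>0$, Lemma 5.4 provides $\delta>0$ and $t_n\to\infty$ with $\int_{\{u(t_n)\le\delta\}}u(t_n)^2\le\epsilon$. Choose $J$ with $2k_{J+1}^2<\delta$. For large $n$, the set $\{u(t_n)>\delta\}$ lies within a fixed distance of the points $x_j(t_n)$ with $j\le J$ and $k_j>0$. Local convergence near these points gives
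$$\|u_0\|^2\le\epsilon+\frac{16}3\sum_{j\le J}k_j^3.$$
Together with (2.4), this proves (5.11). The first limit in (5.12) now follows from (5.13). ∎

The identity (5.11) extends the sensitivity analysis to infinite time. It also tells exactly when the constraint acts.

**Corollary 5.1:** *Let $f=\psi=0$.*

- *(a) On bounded sets of nonnegative functions in $H^1$, the map $u_0\mapsto(k_j)$ is continuous from $L^2$ to $\ell^3$.*
- *(b) The reaction $\mu$ vanishes identically if and only if $\frac{16}3\sum\kappa_j(u_0)^3=\|u_0\|^2$. In every other case $k_1>\kappa_1(u_0)$.*

**Proof:** (a) Let $u_0^n\to u_0$. By Theorem 4.1 and (B), $\liminf_nk_j^n\ge\kappa_j(u(t))$ for every $t$. Thus $\liminf_nk_j^n\ge k_j$, and dominated convergence gives $\sum_j(k_j^3-(k_j^n)^3)_+\to0$. By (5.11), also $\sum_j(k_j^n)^3\to\sum_jk_j^3$. Hence $\sum_j|(k_j^n)^3-k_j^3|\to0$.

(b) If $\mu=0$, all eigenvalues are constant, and (5.11) gives the equality. If $\mu\ne0$, then $k_1>\kappa_1(u_0)$ by (5.1), because the first eigenfunction has no zeros. Then (5.11) excludes the equality. ∎

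**Remark 5.1:** For example, $u_0=a\operatorname{sech}^2x$ with $0<a<2$ has one eigenvalue and is not a soliton, so the constraint acts. In general, Theorem 5.1 gives neither a rate of convergence nor a formula for the individual $k_j$.
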